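# Bi-criteria Cost Estimation for Fully-Dynamic $k$-center with Outliers: Trading $k$ for the Aspect Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how fast the optimal cost of $k$-center with $z$ outliers can be estimated while points of a general metric space are inserted and deleted. Known fully-dynamic algorithms spend $\Omega(k)$ time per update in general, and recent work has concentrated on removing their dependence on the aspect ratio $\Delta$. We show that, for cost estimation with $(1+\epsilon)k$ centers and $(1+\epsilon)z$ outliers, the dependence on $k$ can be removed instead. For constant $\epsilon$, an oblivious adversary and a known distance range with $\Delta\le 2^n$, we maintain constant-factor estimates for all $k$ and $z$ simultaneously in $n^{o(1)}\log\Delta$ amortized update time. The same structure estimates the costs of $k$-median and $k$-means with outliers. We also prove that the factor $\log\Delta$ is necessary for $k$-center: estimation requires $\Omega\big(\frac{k}{k+z}\cdot\frac{\min\{k,\log\Delta\}}{\log k}\big)$ amortized distance evaluations per operation. For fixed $k,z$ and $\log\Delta\le k$, our algorithm matches this bound up to a factor $n^{o(1)}$.

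## 1. Introduction

The $k$-center problem asks for $k$ centers that minimize the largest distance from a point to its nearest center. Since one corrupted point can determine this value, Charikar et al. (2001) introduced the $(k,z)$-center problem, where $z$ points may be discarded. Data sets that change over time lead to the fully-dynamic version, in which points are inserted and deleted.

Without outliers, Bateni et al. (2023) gave a $(2+\epsilon)$-approximation with update time $\tilde O(k\log\Delta)$. They also proved that $\Omega(k)$ time is necessary, even for estimating the optimal cost with exactly $k$ centers. With $(1+\epsilon)z$ outliers, Chan et al. (2022) and Biabani et al. (2024) obtained constant approximations in $\mathrm{poly}(k)\log\Delta$ update time. Huang et al. (2026) removed the factor $\log\Delta$ by layered sampling and reached $\tilde O(k^2)$ time. They also stated an $\Omega(k^2/z)$ lower bound for $z=\Omega(k\log k)$, derived from Grunau & Rozhoň (2022). In all these results, $k$ and $z$ are fixed in advance, and updates become expensive when $k$ is large.

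Choosing $k$ and $z$, or noticing that the current choice no longer fits the data, requires only the optimal cost. In static settings, costs can be much cheaper than solutions. With $\tilde O(n)$ distance evaluations one can estimate the uniform facility location cost (Bădoiu et al., 2005), the spanning tree weight (Czumaj & Sohler, 2009) and the single-linkage cost (Peng et al., 2025). Mahabadi et al. (2025) estimate the size of a maximal independent set in $\tilde O(n^{3/2})$ time, which applies to $k$-center without outliers when $(1+\epsilon)k$ centers are allowed. Dynamically, Bhattacharya et al. (2024) maintain the $k$-median cost, but their update time is still near-linear in $k$.

This leaves two questions. Can dynamic cost estimation avoid the dependence on $k$? If so, can it also avoid the dependence on $\Delta$?

### 1.1. Our Contributions

The answers are yes and no, respectively. Let $\mathrm{OPT}(k,z)$ be the optimal cost. An *$(\alpha,\beta)$-estimate* is a number $v$ with
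$$\mathrm{OPT}(\beta k,\beta z)\le v\le\alpha\cdot\mathrm{OPT}(k,z).$$
Throughout, $\Gamma$ denotes a quantity bounded by $2^{O(\log^{3/4}n\,\log\log n)}=n^{o(1)}$, where the hidden constant may change from line to line.

The upper bounds use the model of Section 2. The adversary is oblivious, at most $n$ points are present at a time, and distances lie in a known range $[1,\Delta]$ with $2\le\Delta\le2^n$. Distances to deleted points remain available. The guarantees hold with high probability over any sequence of $\mathrm{poly}(n)$ operations.

**Theorem 1.1.** *For every constant $\epsilon\in(0,1)$, there is a fully-dynamic data structure with amortized update time $\Gamma\log\Delta$ that, given any $k$ and $z$ at query time, returns a $(256,1+\epsilon)$-estimate for $(k,z)$-center in time $\Gamma$. If $k$ and $z$ are fixed in advance, then $t$ updates need only $\Gamma\log\Delta\cdot(1+\frac{tk}{k+z})$ distance evaluations, and queries need none.*

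**Theorem 1.2.** *With the same update and query times, the data structure returns $(2^{O(1/\epsilon^2)},1+\epsilon)$-estimates for $k$-median and $k$-means with $z$ outliers, for any $k$ and $z$ given at query time.*

**Theorem 1.3.** *Fix $\beta\ge1$. Let $k\ge8$, $z\ge0$, $\alpha\ge1$, $\Delta\ge(2\alpha)^4$ and $m=\lfloor\min\{k/2,\log_{2\alpha}\Delta\}\rfloor$. Let $n\ge c_\beta\, m(k+z)\log^2k$ for a suitable constant $c_\beta$. Suppose an algorithm answers each $(k,z)$-center query by an $(\alpha,\beta)$-estimate with probability at least $2/3$. Then, on some oblivious sequence of at most $2n$ updates and $m/2$ queries, it makes*
$$\Omega\Big(n\cdot\frac{k}{k+z}\cdot\frac{m}{\log k}\Big)$$
*distance evaluations in expectation. This holds even in ultrametrics with distances in $[1,\Delta]$.*

For example, let $z\le k=n^{1/3}$. Time $n^{o(1)}$ per operation suffices when $\Delta$ is polynomial in $n$, whereas any bound independent of $\Delta$ is $\Omega(k/\log k)$. Lower bounds involving $\log\Delta$ were known for competitive recourse (Buchbinder et al., 2025). We know of none for the distance evaluations of dynamic clustering.

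*Table 1.* Fully-dynamic algorithms in general metrics, for constant $\epsilon$. The earlier algorithms return centers, so they solve a harder task than ours.

| Output | Update Time | Approximation | Centers | Outliers | Ref |
|---|---|---|---|---|---|
| Centers | $\tilde O(k\log\Delta)$ | $2+\epsilon$ | $k$ | none | Bateni et al. (2023) |
| Centers | $O(k^2\log\Delta)$ | $14+\epsilon$ | $k$ | $(1+\epsilon)z$ | Chan et al. (2022) |
| Centers | $\tilde O(k^6\log\Delta)$ | $4+\epsilon$ | $k$ | $(1+\epsilon)z$ | Biabani et al. (2024) |
| Centers | $\tilde O(k^2)$ | $O(1)$ | $k$ | $(1+\epsilon)z$ | Huang et al. (2026) |
| Cost, all $k,z$ | $n^{o(1)}\log\Delta$ | $256$ | $(1+\epsilon)k$ | $(1+\epsilon)z$ | Theorem 1.1 |

The main technical contributions are as follows.

- We make layered sampling (Mettu & Plaxton, 2004; Bhattacharya et al., 2023; Huang et al., 2026) implicit. The layers are never listed, and only $n^{o(1)}$ representatives are examined at a time.
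- We design an estimator in which a representative never searches an older block of points. This makes the searches affordable under insertions.
- We express the median and means costs through covering problems, losing only a factor $1+\epsilon$ in both budgets.
- For the lower bound, we hide one support-size problem at each distance scale and reveal these problems one at a time by deletions.

## 2. Preliminaries

The set $P$ is initially empty, and its size never exceeds a known bound $n$. We may assume that $n$ exceeds a constant depending on $\epsilon$. Distinct points have distance $\delta(x,y)\in[1,\Delta]$. As in Bateni et al. (2023), the distance between any two points inserted so far can be evaluated in unit time. The metric and the operations are fixed before the algorithm draws its random bits. We write $P_t$ for the set at time $t$, and treat a reinserted point as a new item.

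Let $B(x,Y,r)=\{y\in Y:\delta(x,y)\le r\}$ and $u_r(C)=|\{x\in P:\delta(x,C)>r\}|$, where $\delta(x,\emptyset)=\infty$.

**Definition 2.1.** For real $k\ge1$ and $z\ge0$, $\mathrm{OPT}(k,z)$ is the minimum cost over $C,Z\subseteq P$ with $|C|\le k$ and $|Z|\le z$. The cost is $\max_{x\in P\setminus Z}\delta(x,C)$ for the center objective. It is $\sum_{x\in P\setminus Z}\delta(x,C)^p$ for median ($p=1$) and means ($p=2$). Queries specify integers $k,z\le n$.

**Definition 2.2.** The *penalized covering number* at radius $r$ and price $\mu>0$ is
$$F_r(\mu)=\min_{C\subseteq P}\big(|C|+\mu\,u_r(C)\big).$$
It is non-increasing in $r$ and non-decreasing in $\mu$.

"With high probability" (w.h.p.) means with probability $1-n^{-c}$ for any desired constant $c$. Let $\ell$ be a sufficiently large multiple of $\log n$, and let $a\ge\ell$. By Chernoff bounds, a sum of independent indicators is w.h.p. at most $2a$ if its mean is at most $a$. It is w.h.p. larger than $a$ if its mean is at least $2a$.

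**Roadmap.** Section 3 shows how to maintain $F_r(\mu)$. Section 4 derives the cost estimates, and Section 5 outlines the lower bound. Appendices A, B and C contain the corresponding proofs.

## 3. A Fully-Dynamic Algorithm for the Penalized Covering Number

**Theorem 3.1.** *Let $r,\mu>0$ and $\eta\in(0,1)$ with $1/\eta=O(\log n)$. There is a data structure with amortized update time $\Gamma$ and query time $\Gamma$ that w.h.p. returns $\hat F_r(\mu)$ with*
$$(1-\eta)F_{64r}(\mu)-\eta\le\hat F_r(\mu)\le F_r(\mu).\tag{1}$$
*It makes $\Gamma\cdot(1+t\min\{1,\mu\})$ distance evaluations during $t$ updates, and none during queries.*

We first assume that $\eta^2/\ell\le\mu\le1$, and we estimate the value only up to a cap $K\in[1,2n]$. Appendix A.4 removes both restrictions. Put
$$\rho=2r,\qquad\kappa=K/\mu,\qquad D=2^{\lceil\log^{1/4}n\rceil}.$$
Let $H$ be the minimum of $j+\mu|Z|$ over partitions of $P$ into $j$ sets of diameter at most $\rho$ and one further set $Z$. Then $H\le F_r(\mu)$. If $H\le K$, then $P$ splits into at most $\kappa$ sets of diameter at most $\rho$.

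### 3.1. The Layered Structure

We divide the points into blocks by the method of Bentley & Saxe (1980). After every $n$ updates, we restart and reinsert the current points. The binary expansion of the number of updates since the restart cuts these updates into $L=O(\log n)$ intervals, with longer intervals being older. When an interval of length $N$ is formed, its *block* $X$ consists of the points that were inserted during it and are still present. The set $X$ stays fixed until the interval is merged, and no older block is replaced in the meantime. It therefore suffices to spend time $\Gamma N$ over the life of the block.

Let $\pi_i=\min\{1,\kappa\ell D^i/N\}$ for $i\ge1$, and let $h=O(\log^{3/4}n)$ be the first index with $\pi_h=1$. Set $\mathcal U_0=X$. Layer 1 is opened when the block is formed.

**Algorithm 1: Open$(i)$, executed at time $t_i$.**

1. Draw $A_i\subseteq X$ by including each point independently with probability $\pi_i$. This *defines* the sets
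$$V_i=\mathcal U_{i-1}\cap P_{t_i},\qquad S_i=A_i\cap V_i,\qquad\mathcal U_i=\{x\in V_i:\delta(x,S_i)>\rho\}.$$
 They are not computed. We store only $A_i$, $t_i$ and the deletion times of points.
2. If $i=h$, declare the block *complete* and stop.
3. Sample $X$ at rate $\pi_i/\kappa$, and compute the intersection $M_i$ of this sample with $\mathcal U_i$.
4. Call Open$(i+1)$ as soon as $|M_i\cap P|\le2\ell$, possibly at once.

Step 4 pauses the construction while too many points are uncovered, and resumes it after enough deletions. The points of the sets $S_i$ are the *representatives*. They keep this role even after they are deleted.

The layers are accessed through two mutually recursive procedures.

- **Filter$(Y,j)$**, for $Y\subseteq X$, computes $Y\cap V_1,\dots,Y\cap V_j$ in turn. To pass from $V_i$ to $V_{i+1}$, it calls Uncovered$(x,i)$ for each $x\in Y\cap V_i$ and checks deletion times.
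- **Uncovered$(x,j)$**, for $x\in V_j$, decides whether $x\in\mathcal U_j$. It scans $A_j$ to find $Y=B(x,A_j,\rho)$, and uses Filter$(Y,j)$ to test whether $Y\cap V_j$ is empty.

**Lemma 3.2.** *W.h.p., the following hold throughout the life of a block, for all opened layers.*

*(a) $|B(x,V_i,\rho)|\le\ell/\pi_i$ for every $x\in\mathcal U_i$.*

*(b) $\pi_i|V_i|\le4\kappa\ell D$ and $|S_i|\le8\kappa\ell D$.*

*(c) The block is complete whenever $H\le K$.*

*(d) Uncovered$(x,i)$ takes time $\Gamma\pi_iN$.*

### 3.2. The Dynamic Algorithm

If some block is incomplete, the algorithm answers $K$. Suppose now that all blocks are complete, and let $\mathcal V$ be the set of all representatives. By Lemma 3.2(b), $|\mathcal V|\le\Lambda$ for a known bound $\Lambda=KD\,\mathrm{polylog}\,n$, which we take to be at least $\kappa\ell$. Set
$$d=\big\lceil(100\Lambda/(\eta K))^2\big\rceil,\qquad q=\min\{1,\,100\Lambda d^2/(\eta K)^2\}.$$
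Then $\log d=O(\log^{1/4}n)$ and $q\kappa\le q\Lambda\le d^3$.

Since $\mathcal U_h=\emptyset$, each $x\in P$ has a representative of its own block within distance $\rho$. Let $\sigma(x)$ be the earliest inserted one. The weight $w(v)$ is the number of points $x\in P$ with $\sigma(x)=v$.

New blocks are replaced too often to pay for searching old ones. We therefore let $\mathcal N(v)$ contain only those representatives within distance $12\rho$ of $v$ that lie in *the block of $v$ or a newer block*. Note that $v\in\mathcal N(v)$. There are three types of representatives:

- $v$ is *crowded* if $|\mathcal N(v)|>d$;
- $v$ is *heavy* if it is not crowded and the non-crowded members of $B(v,\mathcal N(v),3\rho)$ have total weight at least $1/\mu$;
- $v$ is *light* otherwise.

Centers are selected among the heavy representatives. We use a local version of the quasi-kernel theorem of Chvátal & Lovász (1974), with random marking as in Luby (1986).

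**Lemma 3.3.** *In a digraph whose closed out-neighborhoods have size at most $d$, there is a randomized rule that selects vertex sets $I$ and $J$ with the following properties. No arc joins two distinct vertices of $I$. Every vertex outside $J$ reaches $I$ along at most two arcs. Each vertex lies in $J$ with probability at most $1/d$. Whether $v\in I$ depends only on the arcs and random bits reachable from $v$ in $O(\log^2d)$ steps.*

Apply this rule to the heavy representatives, with an arc $v\to v'$ whenever $v'\in\mathcal N(v)$. Any two heavy representatives within distance $12\rho$ are joined by at least one arc. Hence the points of $I$ are more than $12\rho$ apart. Define
$$\Phi=|I|+\mu\sum_{v\text{ light},\ \delta(v,I)>6\rho}w(v).$$

**Lemma 3.4.** *$F_{29\rho}(\mu)-|J|-\eta K/50\le\Phi\le H$.*

A light representative cannot see an older center near it. We let it count itself anyway, and let that center cancel the error. Define $\phi(v)$ as follows.

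- If $v$ is light and $I\cap B(v,\mathcal N(v),6\rho)=\emptyset$, then $\phi(v)=\mu w(v)$.
- If $v\in I$, then $\phi(v)=1-\mu\sum_{v'}w(v')$. The sum is over the light $v'$ within $6\rho$ of $v$ that lie in strictly newer blocks.
- Otherwise $\phi(v)=0$.

A light representative has at most one point of $I$ within $6\rho$, so $\Phi=\sum_v\phi(v)$. Light weights are below $1/\mu$, so $|\phi(v)|\le d$. Finally, $\phi(v)$ is determined by following the lists $\mathcal N$ of non-crowded representatives for $T=O(\log^2d)$ steps. We can thus estimate $\Phi$ by sampling, in the manner of Parnas & Ron (2007).

**Algorithm 2: Dynamic-Estimation.**

1. When a block becomes complete, sample it at rate $q$ and use Filter to find the representatives in the sample. These are its *probes*.
2. After each update, if all blocks are complete, explore $T$ steps from every probe. Obtain the lists and weights of the non-crowded representatives reached, and cache the result of every search of a block.
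3. On a query, return $K$ if some block is incomplete. Otherwise draw the random bits of Lemma 3.3 and return $\min\{K,\ q^{-1}\sum_{\text{probes }v}\phi(v)\}$.

**Lemma 3.5.** *W.h.p., Algorithm 2 has amortized update time $\Gamma$ and query time $\Gamma$. With probability at least $0.9$, a given answer lies between $\min\{F_{29\rho}(\mu),K\}-\eta K$ and $H+\eta K$.*

## 4. Estimating Clustering Costs via Covering Numbers

Let $\gamma=c\epsilon^2$ and $\eta=c\gamma/\log n$ for a sufficiently small absolute constant $c>0$. We run Theorem 3.1 for the radii $1,2,4,\dots,2^{\lceil\log_2\Delta\rceil}$ and for all prices in $[n^{-2},n^2]$ that are powers of $2^{1/\lceil1/\gamma\rceil}$. Consecutive prices differ by a factor of at most $1+\gamma$.

This gives (1) for every power of two $r$. Indeed, $F_r(\mu)=\min\{1,\mu\}|P|$ for $r<1$, and $F_r$ does not change beyond $r=\Delta$.

Consider a query $(k,z)$. If $|P|\le k+z$, we answer $0$. Otherwise $\mathrm{OPT}(k,z)\ge1$. We replace $z=0$ by $z=1/2$, which changes neither $\lfloor z\rfloor$ nor $\lfloor(1+\epsilon)z\rfloor$. Let $\mathcal M$ be the set of maintained prices in $[\gamma k/z,\,2k/(\gamma z)]$.

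**The center objective.** Accept a radius $r$ if $\hat F_r(\mu)\le k+\mu z$ for all $\mu\in\mathcal M$.

**Lemma 4.1.** *Assume (1). Every $r\ge\mathrm{OPT}(k,z)$ is accepted. If $r$ is accepted, then $\mathrm{OPT}((1+\epsilon)k,(1+\epsilon)z)\le128r$.*

**The median and means objectives.** Here we choose the outliers at one coarse radius and count the additional centers needed at finer radii. Let $V$ be a guess for the cost, and let $s=\lceil15/\gamma\rceil$. Let $\mu_1$ be the largest power of two not exceeding $\gamma k/z$. Let $r_1$ be one of the $s$ smallest powers of two that are at least $256(V/z)^{1/p}$. Define
$$r_i=r_12^{-s(i-1)}\quad(i\ge0),\qquad\mu_i=\mu_12^{-sp(i-1)}\quad(i\ge1).$$
Let $m=O(\log n)$ be the first index with $\mu_m\le1/n$, and put
$$\hat E=\sum_{i=1}^m\big(\hat F_{r_i/64}(\mu_i)-\hat F_{r_{i-1}}(\mu_i)\big).$$
Accept $V$ if, for at least one of the $s$ choices of $r_1$, both of the following hold:

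- (i) $\hat F_{r_i/64}(\mu_i)\le2k$ for $1\le i\le m$;
- (ii) $\hat E+\hat F_{r_0/64}(\mu)\le(1+5\gamma)(k+\mu z)$ for all $\mu\in\mathcal M$.

**Lemma 4.2.** *Assume (1). Every $V\ge\mathrm{OPT}(k,z)$ is accepted. If $V$ is accepted, then $\mathrm{OPT}((1+\epsilon)k,(1+\epsilon)z)\le2^{O(1/\gamma)}V$.*

*Proof of Theorems 1.1 and 1.2.* There are $O(\log n\log\Delta)$ structures, which gives the update time. On a query, we run a binary search over the powers of two from $1$ to $2n\Delta^2$. After $O(\log n)$ tests, it finds an accepted value that equals $1$ or has a rejected predecessor. This value is at most $2\,\mathrm{OPT}(k,z)$. We multiply it by the factor in Lemma 4.1 or Lemma 4.2 and return the product.

For the center objective with fixed $k$ and $z$, only the prices in $\mathcal M$ are needed. They are $O(k/z)$, so Theorem 3.1 gives the stated number of distance evaluations. ∎

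For $k$-center without outliers, an estimate $v$ also lets us assign points on demand between two updates. We keep an initially empty list of centers. A requested point is assigned to a listed center within distance $2v$, or is added to the list if there is none. The list never exceeds $(1+\epsilon)k$ points, so a request takes $O(k)$ time.

## 5. A Lower Bound in Terms of the Aspect Ratio

The hard instance consists of $m$ groups, each with its own distance scale. The optimal radius reveals whether the coarsest remaining group has few or many clusters. Deleting that group raises the same question for the next one.

By moment matching, as used in lower bounds for support-size estimation (Raskhodnikova et al., 2009; Valiant & Valiant, 2011; Wu & Yang, 2019), each question requires inspecting an $\Omega(\frac{k}{(k+z)\log k})$ fraction of the group. The groups are mixed at random, so identifying the group of a point costs $\Omega(m)$ evaluations, as in the static lower bounds cited above. Appendix C shows that these two costs multiply.

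## 6. Conclusions and Discussions

**Conclusions.** With a small slack in both budgets, robust clustering costs can be maintained in general metrics with an update time that does not depend on $k$. For the center objective, this is impossible without a dependence on the aspect ratio.

**Discussion of Limitations.** Our data structure returns costs and does not maintain a center set. It needs an oblivious adversary, a known distance range and distances to deleted points. The constants are large, and $\Gamma$ is small only asymptotically. The bounds match only for the center objective with $\log\Delta\le k$, and only up to $n^{o(1)}$. We leave open whether $\Gamma$ can be made polylogarithmic.

## References

- Bădoiu, Czumaj, Indyk, Sohler. Facility location in sublinear time. ICALP 2005.
- Bateni, Esfandiari, Fichtenberger, Henzinger, Jayaram, Mirrokni, Wiese. Optimal fully dynamic $k$-center clustering for adaptive and oblivious adversaries. SODA 2023.
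- Bentley, Saxe. Decomposable searching problems I. J. Algorithms, 1980.
- Bhattacharya, Costa, Lattanzi, Parotsidis. Fully dynamic $k$-clustering in $\tilde O(k)$ update time. NeurIPS 2023.
- Bhattacharya, Costa, Garg, Lattanzi, Parotsidis. Fully dynamic $k$-clustering with fast update time and small recourse. FOCS 2024.
- Biabani, Hennes, La Gordt Dillie, Monemizadeh, Schmidt. Improved guarantees for fully dynamic $k$-center clustering with outliers in general metric spaces. NeurIPS 2024.
- Buchbinder, Levin, Yang. Competitively consistent clustering. arXiv:2508.10800, 2025.
- Chakrabarty, Goyal, Krishnaswamy. The non-uniform $k$-center problem. ACM Trans. Algorithms, 2020.
- Chan, Lattanzi, Sozio, Wang. Fully dynamic $k$-center clustering with outliers. COCOON 2022.
- Charikar, Khuller, Mount, Narasimhan. Algorithms for facility location problems with outliers. SODA 2001.
- Chvátal, Lovász. Every directed graph has a semi-kernel. Hypergraph Seminar, 1974.
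- Czumaj, Sohler. Estimating the weight of metric minimum spanning trees in sublinear time. SIAM J. Comput., 2009.
- Gonzalez. Clustering to minimize the maximum intercluster distance. Theor. Comput. Sci., 1985.
- Grunau, Rozhoň. Adapting $k$-means algorithms for outliers. ICML 2022.
- Huang, Li, Zhang, Li, Wang, Feng. New algorithms for fully-dynamic $k$-center with outliers. ICML 2026.
- Luby. A simple parallel algorithm for the maximal independent set problem. SIAM J. Comput., 1986.
- Mahabadi, Roghani, Tarnawski, Vakilian. Sublinear metric Steiner forest via maximal independent set. arXiv:2510.11627, 2025.
- Mettu, Plaxton. Optimal time bounds for approximate clustering. Machine Learning, 2004.
- Parnas, Ron. Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms. Theor. Comput. Sci., 2007.
- Peng, Sohler, Xu. Sublinear algorithms for estimating single-linkage clustering costs. arXiv:2510.11547, 2025.
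- Raskhodnikova, Ron, Shpilka, Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. SIAM J. Comput., 2009.
- Valiant, Valiant. Estimating the unseen. STOC 2011.
- Wu, Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. Ann. Statist., 2019.

## A. Analysis of the Dynamic Algorithm

### A.1. The Layered Structure

*Proof of Lemma 3.2.* (a) The sample $A_i$ is drawn after $V_i$ is determined. A ball with more than $\ell/\pi_i$ points of $V_i$ misses $A_i$ with probability at most $e^{-\ell}$. Take a union bound over $x$.

(b) Condition on $\mathcal U_i$ for some $i<h$. The adversary is oblivious, so each set $\mathcal U_i\cap P_t$ is now fixed. W.h.p., for all times $t$,
$$|\mathcal U_i\cap P_t|\le\frac{\kappa\ell}{\pi_i}\ \Longrightarrow\ |M_i\cap P_t|\le2\ell\ \Longrightarrow\ |\mathcal U_i\cap P_t|\le\frac{4\kappa\ell}{\pi_i}.\tag{2}$$
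Since $\pi_{i+1}\le D\pi_i$, the second implication gives $\pi_{i+1}|V_{i+1}|\le4\kappa\ell D$. Also $\pi_1|V_1|\le\kappa\ell D$. The bound on $|S_i|$ follows from a Chernoff bound.

(c) Suppose that $H\le K$ and that the last opened layer is $i<h$. Split $P$ into at most $\kappa$ sets of diameter at most $\rho$. By (a), each contains at most $\ell/\pi_i$ points of $\mathcal U_i$. By (2), layer $i+1$ has been opened, a contradiction.

(d) Let $\tau_j\pi_jN$ be the largest running time of Uncovered$(x,j)$ over $x\in V_j$. W.h.p., scanning $A_j$ costs $O(\pi_jN)$. For $i<j$ we have $x\in\mathcal U_i$, so $|B(x,V_i,\rho)|\le\ell/\pi_i$. The sample $A_j$ is drawn later, so w.h.p. it contains at most $2\ell\pi_j/\pi_i$ points of this ball. These are exactly the points that Filter tests at layer $i$. Hence
$$\tau_j\le O(1)+2\ell\sum_{i<j}\tau_i.$$
By induction, $\tau_j=O((2\ell+1)^{j-1})\le\Gamma$. ∎

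By (d), filtering a set $Y$ costs $\Gamma N$ whenever $\pi_i|Y\cap V_i|\le\Gamma$ for all $i$. By (b), this condition holds w.h.p. for a fresh sample of rate at most $\Gamma/\kappa$. Thus the sets $M_i$ and the probes cost $\Gamma N$ per block.

### A.2. The Approximation Analysis

*Proof of Lemma 3.3.* Initially all vertices are active. The *degree* of a vertex is the number of active vertices in its closed out-neighborhood. We run stages $b=d,d/2,d/4,\dots$ as long as $b\ge1$. At the start of stage $b$, every active vertex has degree at most $b$.

A stage has $\lceil22\ln d\rceil$ rounds. In each round, every active vertex is marked independently with probability $1/(2b)$. A marked vertex is *chosen* if no other vertex in its out-neighborhood is marked. Every vertex with a chosen vertex in its closed out-neighborhood then becomes inactive. At the end of the stage, active vertices of degree above $b/2$ are put in $J$ and become inactive. No vertex is active after the last stage.

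In a round, an active vertex is chosen with probability at least $1/(4b)$. Two given vertices are both chosen with probability at most $1/(4b^2)$. Consider an active vertex of degree $a\in(b/2,b]$, and let $y=a/(2b)\in(1/4,1/2]$. By inclusion–exclusion, it becomes inactive with probability at least $y(1-y)/2\ge3/32$. Degrees never increase, so a vertex enters $J$ in a given stage with probability at most $d^{-2}$. There are at most $d$ stages.

Every arc between distinct chosen vertices leads from an earlier round to a strictly later one. Process the chosen vertices from the last round to the first, and put a vertex in $I$ if it has no out-neighbor already in $I$. Then $I$ spans no arc. Every chosen vertex reaches $I$ in at most one step, and every vertex outside $J$ reaches a chosen vertex in at most one step.

Both passes have $O(\log^2d)$ rounds, and each round looks only $O(1)$ steps along outgoing arcs. ∎

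*Proof of Lemma 3.4.* Call $x\in P$ *counted* if $\sigma(x)$ is light and $\delta(\sigma(x),I)>6\rho$. Then $\Phi$ equals $|I|$ plus $\mu$ times the number of counted points. For a heavy representative $c$, let $P_c=\{x\in P:\delta(\sigma(x),c)\le3\rho\}$, so that $\mu|P_c|\ge1$. The sets $P_c$ with $c\in I$ are disjoint and contain no counted point.

*Upper bound.* Take a partition attaining $H$, and let $O$ be one of its sets of diameter at most $\rho$. Then $\sigma(O)$ has diameter at most $3\rho$. There are two cases.

- Suppose $O$ meets $P_c$ for some $c\in I$. Then all of $\sigma(O)$ is within $6\rho$ of $c$. Hence $O$ has no counted point and meets no other $P_{c'}$ with $c'\in I$. We charge $c$ to $O$.
- Otherwise, we charge $O$ for its counted points. If there are any, let $x$ be one whose block is oldest. The representatives of all of them are non-crowded and lie in $B(\sigma(x),\mathcal N(\sigma(x)),3\rho)$. Since $\sigma(x)$ is light, there are fewer than $1/\mu$ such points.

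In both cases $O$ pays at most $1$. Every uncharged $c\in I$ has $P_c\subseteq Z$. These centers and the counted points of $Z$ together cost at most $\mu|Z|$. Thus $\Phi\le H$.

*Lower bound.* Sample $\mathcal V$ at rate $(\ln d)/d$, and add every crowded $v$ for which $\mathcal N(v)$ misses the sample. The expected size of the result is at most
$$\Lambda(1+\ln d)/d\le2\Lambda/\sqrt d\le\eta K/50.$$
So some set of at most this size is within $12\rho$ of every crowded representative. Replace each of its members by a point of $P$ within $13\rho$, or drop the member if there is none. The new set covers, within $26\rho$, all points with a crowded representative.

Now add one point of $P_c$ for each $c\in I\cup J$. This point is within $4\rho$ of $c$. Every heavy representative is within $24\rho$ of $I\cup J$, and the light representative of an uncounted point is within $6\rho$ of $I$. Therefore every uncounted point is covered within $29\rho$. ∎

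### A.3. Update Time Analysis

*Proof of Lemma 3.5.* To search a complete block $X$ from a representative $v$, compute $Y=B(v,X,12\rho)$ and filter it. Stop and report *overflow* as soon as some $|Y\cap V_i|$ exceeds $2d/\pi_i$. In that case $|Y\cap S_i|>d$. This holds w.h.p. for all points $v$ at once, because $A_i$ is drawn after $V_i$ is determined.

If filtering finishes, we obtain all representatives in $Y$, and we report overflow if there are more than $d$. A search costs $\Gamma N$ by Lemma 3.2(d). Searching the block of $v$ and all newer blocks either yields $\mathcal N(v)$ or shows that $v$ is crowded.

Let $v$ be non-crowded with block $X$. Then $\mathcal N(v)$ contains every representative of $X$ within $\rho$ of a point of $B(v,X,\rho)$. So we can find $\sigma^{-1}(v)$ in time $O(dN)$. Each of these points receives a pointer to the counter $w(v)$, which is decremented when the point is deleted.

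It remains to count the representatives that ever search $X$. Explorations never move to an older block. Hence each such representative is reached from a probe in at most $T$ steps, each following a non-overflowing search result, and using only $X$ and older blocks. During the life of $X$, the probes and search results of these blocks do not change once the blocks are complete. W.h.p. there are at most $2d^3$ probes. Thus at most
$$2d^3(Ld+1)^T=2^{O(\log^3d)}\le\Gamma$$
representatives ever search $X$. All searches of $X$ and all its weight computations therefore cost $\Gamma N$ in total. Reading cached results takes time $\Gamma$ per update or query, and queries evaluate no distances.

For correctness, first suppose that some block is incomplete. Then $H>K$ by Lemma 3.2(c), so the answer $K$ is valid.

Otherwise, the probes are independent of $\phi$. The uncapped estimate has mean $\Phi$. It is exact if $q=1$, and otherwise has variance at most $\Lambda d^2/q=(\eta K)^2/100$. By Chebyshev's inequality, its error exceeds $\eta K/2$ with probability at most $0.04$. Also $\mathbb E|J|\le\Lambda/d\le\eta K/100$, so $|J|>\eta K/4$ with probability at most $0.04$. Lemma 3.4 finishes the proof. ∎

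### A.4. Data Compression

*Proof of Theorem 3.1.* For $\mu\ge1$ we have $F_r(\mu)=F_r(1)$, so assume $\mu\le1$. As in the compression step of Huang et al. (2026), we retain each inserted point independently, here with probability $\theta=\min\{1,\mu\ell/\eta^2\}$. No assumption on cluster sizes is needed.

For each power of two $K\in[1,2n]$, run $O(\log n)$ independent copies of Algorithm 2 on the retained points, with price $\mu/\theta\in[\eta^2/\ell,1]$. Let $v_K\le K$ be the median answer. We claim that w.h.p.
$$\min\{F_{29\rho}(\mu),K\}-2\eta K\le v_K\le H+2\eta K,\tag{3}$$
where $F$ and $H$ refer to the full set $P$ at price $\mu$. For $\theta=1$ this follows from Lemma 3.5. Otherwise a penalty of $K$ corresponds to $K\ell/\eta^2$ retained points, and we argue as follows.

- If $H>K$, the upper bound is trivial. If $H\le K$, restrict an optimal partition to the retained points. By a Chernoff bound, its value grows by more than $\eta K$ with probability at most $e^{-K\ell/3}$.
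- Fix $C\subseteq P$ with $|C|\le K$. Its penalty on the retained points at radius $29\rho$ is below $\min\{\mu u_{29\rho}(C),K\}-\eta K$ with probability at most $e^{-K\ell/2}$. There are at most $(n+1)^K$ such sets.

Together with Lemma 3.5, these facts give (3).

Return $\max_K(v_K-2\eta K)$, which is at most $H\le F_r(\mu)$. Let $F=F_{64r}(\mu)\le F_{29\rho}(\mu)$, and consider the least power of two $K\ge\max\{1,F\}$. This choice shows that the answer is at least $F-8\eta(F+1)$. Replacing $\eta$ by $\eta/8$ gives (1). W.h.p., only $O(\theta t+\ell)$ of the first $t$ updates concern retained points, which bounds the number of distance evaluations. ∎

## B. Analysis of the Query Algorithms

### B.1. From Prices to Budgets

**Lemma B.1.** *Let $E\ge0$, and suppose that $E+F_R(\mu)\le(1+O(\gamma))(k+\mu z)$ for all $\mu\in\mathcal M$. Then some random set $C\subseteq P$ satisfies $E+\mathbb E|C|\le(1+O(\gamma))k$ and $\mathbb E\,u_R(C)\le(1+O(\gamma))z$.*

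*Proof.* Rounding prices up extends the hypothesis to all real $\mu\in[\gamma k/z,k/(\gamma z)]$. Put $\theta=\mu z/(k+\mu z)$. For every $\theta\in[\frac\gamma{1+\gamma},\frac1{1+\gamma}]$, some $C$ satisfies
$$(1-\theta)\frac{E+|C|}k+\theta\,\frac{u_R(C)}z\le1+O(\gamma).$$
By the minimax theorem, one distribution over $C$ satisfies this in expectation for all these $\theta$. Both terms are non-negative, so the two endpoints give the claim. ∎

The next lemma uses the greedy rounding of Chakrabarty et al. (2020). Let $\xi=\epsilon^2/10$. We choose the constant in $\gamma$ so that every $O(\gamma)$ term below is at most $\xi$.

**Lemma B.2.** *Let $P'\subseteq P$ and let $b\ge0$ be an integer. Suppose a random set $C$ has $b+\mathbb E|C|\le(1+\xi)k$ and leaves, in expectation, at most $(1+\xi)z$ points of $P'$ beyond distance $R$. Then some set of at most $(1+\epsilon)k-b$ points of $P'$ leaves at most $(1+\epsilon)z$ points of $P'$ beyond distance $2R$.*

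*Proof.* Let $k'=\lfloor(1+\epsilon)k\rfloor$. Then $(1+\xi)k-k'\le\min\{\xi k,\,1-\epsilon k/2\}\le\epsilon/5$. In particular, $b\le k'$.

Let $y(x)=\Pr[\delta(x,C)\le R]$. Repeatedly pick a remaining $v\in P'$ with the largest $y(v)$, and remove the group $G_v$ of remaining points within $2R$ of it. The picked points are more than $2R$ apart, so
$$\sum_vy(v)\le\mathbb E|C|\le k'-b+\epsilon/5.$$
The greedy order gives $\sum_vy(v)|G_v|\ge|P'|-(1+\xi)z$.

Keep the $k'-b$ largest groups, and let $\omega$ be the total size of the others. Since $y\le1$, we have $\sum_vy(v)|G_v|\le|P'|-\omega+\epsilon\omega/5$. Hence $\omega\le(1+\xi)z/(1-\epsilon/5)\le(1+\epsilon)z$. ∎

*Proof of Lemma 4.1.* If $r\ge\mathrm{OPT}(k,z)$, then $\hat F_r(\mu)\le F_r(\mu)\le k+\mu z$. Conversely, if $r$ is accepted, then (1) gives $F_{64r}(\mu)\le(1+\gamma)(k+\mu z)$ on $\mathcal M$. Apply Lemma B.1 with $E=0$, and then Lemma B.2 with $b=0$ and $P'=P$. ∎

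### B.2. Proof of Lemma 4.2

Put $f=r_1^p/\mu_1$, so that $r_i^p=f\mu_i$ for all $i\ge1$. By the choice of $r_1$ and $\mu_1$,
$$256^pV/(\gamma k)\le f\le2^{O(s)}V/k.$$

**Every $V\ge\mathrm{OPT}(k,z)$ is accepted.** Let $C^*$ be an optimal center set, listed in farthest-first order (Gonzalez, 1985). The *insertion distance* of a center is its distance to the earlier ones, and is infinite for the first. Let $C^*(t)$ be the prefix with insertion distances above $t$, and let $\nu(t)=|C^*(t)|$. The points of $C^*(t)$ are more than $t$ apart, and every point of $C^*$ is within $t$ of them.

We claim that, for $2t\le R$,
$$F_{2t}(\mu)-F_R(\mu)\le\nu(t)-\nu(4R)+\mu\,u_t(C^*).\tag{4}$$
Let $A$ attain $F_R(\mu)$, and let $C$ consist of the points of $C^*(t)$ within $2R$ of $A$. Each point of $A$ is within $2R$ of at most one point of $C^*(4R)$. So $|C|\le|A|+\nu(t)-\nu(4R)$. Moreover, a point within $t$ of $C^*$ and within $R$ of $A$ is within $2t$ of $C$. This proves (4).

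Let $t_i=r_i/128$. Summing a geometric series for each outlier and each inlier gives
$$\sum_{i=1}^m\mu_iu_{t_i}(C^*)\le2\mu_1z+2\cdot128^pV/f\le3\gamma k.$$
In particular $F_{r_i/64}(\mu_i)\le2k$, so (i) holds. Markov's inequality also gives $u_{t_0}(C^*)\le z+V/t_0^p\le(1+\gamma)z$.

By (1), $\hat F_{r_{i-1}}(\mu_i)\ge F_{64r_{i-1}}(\mu_i)-3\eta k$, and these errors sum to at most $\gamma k$. Apply (4) with $t=t_i$ and $R=64r_{i-1}$, and use $F_{2t_0}(\mu)\le\nu(t_0)+\mu u_{t_0}(C^*)$. We obtain
$$\hat E+\hat F_{r_0/64}(\mu)\le\nu(t_m)+\sum_{i=0}^{m-1}\big(\nu(r_i/128)-\nu(256r_i)\big)+4\gamma k+(1+\gamma)\mu z.$$
Over the $s$ choices of $r_1$, the radii $r_i$ are distinct powers of two. Each insertion distance lies in at most $15$ of the intervals $(r_i/128,256r_i]$. For some choice, the middle sum is therefore at most $15k/s\le\gamma k$. Since $\nu(t_m)\le k$, (ii) holds for that choice.

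**An accepted $V$ yields a solution.** Define
$$E=\sum_{i=1}^m\big(F_{r_i}(\mu_i)-F_{r_{i-1}}(\mu_i)\big)\ge0.$$
By (1) and (i), $E\le\hat E+O(\gamma k)$. Then (1) and (ii) give the hypothesis of Lemma B.1 with $R=r_0$. Let $C$ be the resulting random set.

Let $C_i$ attain $F_{r_i}(\mu_i)$, and put $a_i=u_{r_i}(C_i)$. For $i<m$, using $C_i$ at price $\mu_{i+1}$ shows that
$$\mu_ia_i/2\le F_{r_i}(\mu_i)-F_{r_i}(\mu_{i+1}).$$
Also $\mu_ma_m\le F_{r_m}(\mu_m)$. Summing, and using $C$ to bound $F_{r_0}(\mu_1)$, we get
$$\sum_{i=1}^m\mu_ia_i\le2\big(E+F_{r_0}(\mu_1)\big)=O(k).\tag{5}$$

We now merge the sets $C_i$ from fine to coarse. For $W,A\subseteq P$ and a radius $R$, let $A'=\{c\in A:\delta(c,W)>2R\}$. A point within $R$ of both $W$ and $A$ is within $R$ of $A\setminus A'$. Hence, for every price $\mu$,
$$|A'|\le|A|-F_R(\mu)+\mu\big(u_R(W)+u_R(A)\big).\tag{6}$$
Moreover, every point within $R$ of $A$ is within $3R$ of $W$ or within $R$ of $A'$.

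Start with $W_m=C_m$. For $i=m,\dots,2$, apply (6) to $(W,A,R,\mu)=(W_i,C_{i-1},r_{i-1},\mu_i)$, and set $W_{i-1}=W_i\cup A'$. Then $u_{r_{i-1}}(W_i)\le u_{3r_i}(W_i)\le a_i$ for all $i$. Finally, apply (6) to $(W_1,C,r_0,\mu_1)$ to obtain a random set $C'$. Adding all these inequalities gives
$$|W_1|+|C'|\le|C|+E+\mu_1u_{r_0}(C)+\sum_{i=2}^m\mu_ia_{i-1}.$$
By (5), the last sum is $O(2^{-s}k)$. Thus $|W_1|+\mathbb E|C'|\le(1+O(\gamma))k$.

Let $P'=\{x\in P:\delta(x,W_1)>3r_0\}$. At radius $r_0$, the set $C'$ covers every point of $P'$ that $C$ covers. Lemma B.2 with $b=|W_1|$ extends $W_1$ to at most $(1+\epsilon)k$ centers that leave at most $(1+\epsilon)z$ points beyond $3r_0$. We discard those points.

At most $a_i$ points are farther than $3r_i$ from $W_1$. By (5) and $n\mu_m\le1$, the remaining cost is at most
$$\sum_{i=1}^ma_i(3r_{i-1})^p+n(3r_m)^p=O(2^{sp}fk)=2^{O(1/\gamma)}V.\qquad∎$$

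## C. Proof of the Lower Bound

The notation in this appendix is independent of Appendices A and B. With $m$ as in Theorem 1.3, set
$$\lambda=\frac{k+z}k,\quad J=\lceil6\beta k\rceil,\quad t=\lceil\log_2(100J)\rceil,\quad M=10^5\beta,\quad a=\frac{16\lambda Mt^2m}n.$$
The assumption on $n$ ensures that $Ja\le1$.

### C.1. The Hard Instance

**Lemma C.1.** *There are distributions $\mathcal D_0$ on $[0,Mt^2]$ and $\mathcal D_1$ on $[1,Mt^2]$ whose first $t$ moments agree, such that $\mathcal D_0$ gives mass at least $1-7/M$ to $0$.*

*Proof.* Take the $t+2$ nodes $0$, $1$ and $Mj^2$ for $1\le j\le t$. Give node $x$ the weight $\omega(x)=1/\prod_{y\ne x}(x-y)$. By Lagrange interpolation, $\sum_x\omega(x)x^i=0$ for $0\le i\le t$.

The signs of the weights alternate. Normalize the two sign classes to distributions, and let $\mathcal D_0$ be the one containing $0$. Their first $t$ moments agree. Since $\prod_{i\ne j}|j^2-i^2|=(t-j)!\,(t+j)!/(2j^2)$,
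$$\frac{|\omega(Mj^2)|}{|\omega(0)|}=\frac{2\,(t!)^2}{(Mj^2-1)\,(t-j)!\,(t+j)!}\le\frac4{Mj^2}.$$
These ratios sum to at most $7/M$. ∎

Each group $g\in\{1,\dots,m\}$ receives an independent uniform type $b_g\in\{0,1\}$ and independent values $X_{g,1},\dots,X_{g,J}\sim\mathcal D_{b_g}$. Each of $n$ points is then generated independently as follows.

1. It picks a uniform group $g$.
2. It picks cell $j\in\{1,\dots,J\}$ with probability $a$ each, and no cell with the remaining probability.
3. If it picks cell $j$, it draws a bit that equals $1$ with probability $X_{g,j}/(Mt^2)$.

The points of group $g$ and cell $j$ with bit $1$ form *class $(g,j)$*. All other points of the group form one further class.

Let $R_g=(2\alpha)^{m-g}$. Distinct points are at distance $1$ within a class, at distance $R_g$ in different classes of group $g$, and at distance $R_0\le\Delta$ in different groups. This is an ultrametric.

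The sequence first inserts all points. Then, for $g=1,\dots,\lfloor m/2\rfloor$, it asks a query and deletes the points of group $g$ in order of insertion.

**Lemma C.2.** *With probability at least $0.99$, comparing any valid answer to query $g$ with $R_g$ determines $b_g$.*

*Proof.* Let $b_g=0$. By Markov's inequality, more than $k/4$ of the values $X_{g,j}$ are nonzero with probability at most $28J/(Mk)<0.01$. Otherwise, take one center per nonempty class of group $g$ and one per later group. These are at most $k$ centers, with radius at most $R_{g+1}$. A valid answer is then at most $\alpha R_{g+1}<R_g$.

Let $b_g=1$. Given the values $X_{g,j}$, the size of class $(g,j)$ is binomial with mean $16\lambda X_{g,j}\ge16\lambda$. It is below $\lambda$ with probability at most $e^{-7}$. By Markov's inequality, with probability at least $0.99$ at least $J/2$ classes have $\lambda$ or more points. Any $\beta k$ centers miss at least $2\beta k$ of these classes, which together hold more than $\beta z$ points. A valid answer is then at least $R_g$. ∎

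**Lemma C.3.** *Let $s=t/(6a)$. Given the cells and bits of $\lfloor s\rfloor$ independent points of group $g$, no procedure guesses $b_g$ with probability above $0.51$.*

*Proof.* The cells are independent of $b_g$ and of the values $X_{g,j}$. Some cell receives $t$ or more points with probability at most $J(esa/t)^t\le J2^{-t}\le0.01$. Otherwise, given the cells, the law of the bits depends only on the first $t$ moments of $\mathcal D_{b_g}$. It is therefore the same for both types. ∎

### C.2. Counting Distance Evaluations

*Proof of Theorem 1.3.* Let $Q$ be the expected total number of distance evaluations on the random sequence. We may assume that $Q$ is finite and that only distinct points are compared.

We give the algorithm extra information by *exposing* points, that is, revealing their group, cell and bit. A point is exposed in three situations:

- it is compared with a point of its own group;
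- it has taken part in at least $m/4$ evaluations;
- the deletion of its group begins.

After an evaluation, either both points are exposed and their distance is determined, or their distance is $R_0$.

Consider an evaluation involving an unexposed point $x$. Condition on the history and on the data of all other points. The group of $x$ is then uniform among the groups that are not excluded. The excluded groups are the at most $m/2$ whose deletion has begun, and those of the fewer than $m/4$ earlier partners of $x$. So the two compared points share a group with probability at most $4/m$.

In expectation, the first situation thus exposes at most $8Q/m$ points. By counting endpoints, so does the second. By averaging, there is a $g\le\lfloor m/2\rfloor$ such that the expected number of points of group $g$ exposed before query $g$ is answered is at most
$$\frac{16Q}{m\lfloor m/2\rfloor}\le\frac{48Q}{m^2}.$$

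Suppose that $48Q/m^2\le s/100$. We construct a procedure that contradicts Lemma C.3. It generates the groups of all points and all data of the groups other than $g$, and it runs the algorithm up to query $g$. Whenever a point of group $g$ is exposed, that point receives the next of the given samples. The cells and bits of unexposed points have not influenced the run, so the simulation has the correct distribution.

By Markov's inequality, the samples run out with probability at most $0.01$. By Lemma C.2, the procedure finds $b_g$ with probability at least $2/3-0.02>0.51$, a contradiction. Therefore
$$Q>\frac{sm^2}{4800}=\Omega\Big(\frac{nm}{\lambda Mt}\Big)=\Omega\Big(n\cdot\frac k{k+z}\cdot\frac m{\log k}\Big).$$
Some fixed sequence in the support of the distribution attains this bound. ∎
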